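# Conditionally Optimal Approximation Ratios for Maximizing Even-Degree Forms With Nonnegative Mean Over a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Zhang showed that an $n$-variate quartic form with nonnegative spherical mean can be maximized over the unit ball to within a factor $\Omega(n^{-2})$. We determine how far this ratio can be improved, under the hypothesis that cubic optimization over the sphere has no subexponential-time approximation scheme. The hypothesis follows from the conjectured hardness of tensor PCA. Under it, the best ratio attainable in randomized polynomial time is $(\log n)^{3/2\pm o(1)}/n^2$. For every fixed even degree $2d\ge6$ it is $(\log n)^{5/4\pm o(1)}/n^d$. The hardness comes from a construction that encodes a cubic form in an even form of small Gaussian mean. The matching algorithm is unconditional. It combines a non-Gaussian rounding distribution with a mistake-bounded search over the Gaussian relaxation.

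## 1 Introduction

Let $d\ge2$ be fixed, and let $f$ be a nonzero form of degree $2d$ on $\mathbb R^n$. We study the problem

$$\boxed{\begin{array}{ll}\text{maximize}& f(x)\\ \text{subject to}&\|x\|\le1\end{array}}\tag{1.1}$$

under the standing assumption

$$\mathbb E f(\xi)\ge0,\qquad \xi\sim N(0,I).\tag{1.2}$$

Equivalently, the mean of $f$ on the unit sphere is nonnegative. The optimal value $f_{\max}$ is then positive. An algorithm has **approximation ratio** $\alpha$ if, with probability at least $2/3$, it returns a feasible $\hat x$ with $f(\hat x)\ge\alpha f_{\max}$.

Luo and Zhang [15] relax a quartic form to the quadratic function $g(X)=\frac13\mathbb E_{x\sim N(0,X)}f(x)$ on the semidefinite cone. Assumption (1.2) is their condition $g(I)\ge0$, and under it they obtain the ratio $\Omega(n^{-2})$ [15, Theorem 5.1]. They also formulate the relaxation in higher degrees and leave its approximate solution open.

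Later work gives better bounds for other measures of quality. He, Li and Zhang [9] obtain $\Omega(n^{1-d})$ relative to the range of $f$, and So [18] obtains $\Omega((\log n/n)^{d-1})$; see also [8]. Bhattiprolu et al. [5] give a trade-off between time and accuracy for maximizing $|f|$. These results give no multiplicative guarantee for (1.1). For example, the form $\frac{3}{n(n+2)}\|x\|^4-x_1^4$ satisfies (1.2), and its maximum is only an $O(n^{-2})$ fraction of its range. We know of no published improvement of [15, Theorem 5.1].

This paper locates the limit of such improvements. Put

$$\gamma=\begin{cases}3/2,&d=2,\\ 5/4,&d\ge3.\end{cases}$$

Our first contribution is a lower bound (Section 3). A polynomial-time algorithm with ratio $(\log n)^{\gamma+\eta}/n^d$, for any $\eta>0$, would give a subexponential-time approximation scheme for maximizing an arbitrary cubic form over the sphere. It would therefore solve tensor PCA at a constant signal-to-noise ratio in subexponential time. In particular, the ratio $(\log n/n)^d$, which one might expect by analogy with [18], is out of reach unless such algorithms exist.

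Our second contribution shows that the exponent $\gamma$ is correct (Sections 4 and 5). With no complexity assumption, we attain the ratio

$$\Omega\left(\frac{(\log n)^{\gamma}}{n^d(\log\log n)^2}\right)$$

in randomized polynomial time. The two results also match beyond polynomial time. Under the same hypothesis, the time needed for the ratio $n^{a-d}$, where $0<a<d$, is $\exp(n^{\min\{a/\gamma,1\}\pm o(1)})$ (Section 6).

Several ingredients have precedents:

- Searching the leading singular subspace of a tensor goes back to de la Vega et al. [6], and guessing a correlated vector by sampling is used by Khot and Naor [12].
- The use of pairwise independence to hide a cubic bias is familiar from constraint satisfaction [1].
- Reducing a covariance before rounding is the theme of the sum-of-squares algorithms in [3, 4]. The scales in Section 5.2 were suggested by Eldan's stochastic localization [7].
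- Our count of corrective steps follows the perceptron argument [16].

## 2 Preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, and in Section 3 also on $\epsilon$. Running times count arithmetic operations, with spectral decompositions and Gaussian samples treated as exact. The reduction of Section 3 uses only rational arithmetic and is also valid in the bit model.

### 2.1 The complexity assumption

For a cubic form $c$ on $\mathbb R^N$, let $c_{\max}=\max_{\|z\|=1}c(z)$. This is problem (6.6) of [15].

**Hypothesis 2.1** *There is an $\epsilon>0$ such that, for every $\delta>0$, no randomized algorithm with running time $\exp(O(N^{1-\delta}))$ finds, for every cubic form $c$, a unit vector $z$ with $c(z)\ge(1-\epsilon)c_{\max}$.*

We do not know how to derive this from the Exponential Time Hypothesis. It is consistent with the ratio $\Omega(\sqrt{k/N})$ in time $2^{O(k)}\mathrm{poly}(N)$ obtained in [10], and it follows from a well-studied average-case conjecture.

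In tensor PCA [17], one must distinguish a tensor $G$ with independent standard Gaussian entries from $G+\lambda\sqrt N\,u^{\otimes3}$, where $u$ is uniform on $\{\pm N^{-1/2}\}^N$. With high probability, the cubic form of $G$ is at most $4\sqrt N$ in absolute value on the sphere. A $\frac12$-approximation therefore solves the problem for $\lambda=20$. The conjectured trade-off between signal strength and running time [14, 20] requires time $\exp(N^{1-o(1)})$ for every constant $\lambda$. As evidence, the low-degree likelihood ratio has bounded norm up to a degree linear in $N$ [14].

### 2.2 Tensors and Gaussian moments

For vectors, matrices and tensors, $\|\cdot\|$ denotes the Euclidean (Frobenius) norm. If $B$ is a symmetric tensor, $B[X]$ is its contraction with a tensor $X$, so $\|B[X]\|\le\|B\|\|X\|$. We write $B[x^j]$ for $B[x^{\otimes j}]$, and $B|_E$ for the projection of $B$, in every index, onto a subspace $E$.

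Let $T$ be the symmetric tensor with $f(x)=T[x^{2d}]$. Telescoping gives, for $\|x\|,\|x'\|\le R$,

$$\|T[x^j]-T[x'^j]\|\le jR^{j-1}\|T[x-x']\|.\tag{2.1}$$

The Wick tensors $W_j$ of a vector $e$ with respect to a matrix $\Sigma\succeq0$ are defined by $\sum_jW_j[t^j]/j!=\exp(t^{\mathrm T}e-t^{\mathrm T}\Sigma t/2)$. Thus $W_0=1$, $W_1=e$, $W_2=ee^{\mathrm T}-\Sigma$, and

$$B[W_{j+1}]=B[W_j][e]-j\,B[W_{j-1}][\Sigma].\tag{2.2}$$

For $x\sim N(\bar x,\Sigma)$ we have the expansion

$$f(\bar x+e)=\sum_{j=0}^{2d}G_j[W_j],\qquad G_j=\frac{\mathbb E\,\nabla^jf(x)}{j!}=\binom{2d}{j}T\big[\mathbb E\,x^{\otimes(2d-j)}\big].\tag{2.3}$$

To verify it, take $\exp(t^{\mathrm T}x)$ in place of $f$ and compare homogeneous parts in $t$.

Let $\omega^2=\operatorname{Var}f(\xi)$. When $\bar x=0$ and $\Sigma=I$, (2.3) is the Hermite expansion, and $\omega^2=\sum_{j\ge1}j!\|G_j\|^2$. Consequently

$$\|T[I^{\otimes i}]\|\le\omega\qquad(0\le i<d).\tag{2.4}$$

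We use three standard facts.

**(F1)** For fixed degree and fixed $1\le p,q<\infty$, the $L^p$ and $L^q$ norms of a polynomial in Gaussian variables are equivalent, with constants independent of the dimension [11, Chapter 5], [13].

**(F2)** If $C$ is a symmetric tensor of order three, then $|C[x,y,z]|\le\max_{\|u\|=1}C[u^3]$ for all unit vectors $x,y,z$ [2].

**(F3)** Let $C_i$ be symmetric $N\times N$ matrices, let $\sigma^2=\|\sum_iC_i^2\|_{\rm op}$, and let $\xi_i$ be independent standard Gaussians. Then $\mathrm{Prob}\{\|\sum_i\xi_iC_i\|_{\rm op}\ge t\}\le2Ne^{-t^2/2\sigma^2}$ [19, Theorem 4.1].

## 3 Reduction from Cubic Optimization

**Theorem 3.1** *Fix $d\ge2$ and a rational $\epsilon\in(0,1/3]$. There is a constant $K$ with the following property. Let $n\ge2N+2$, and suppose that an algorithm for* (1.1)–(1.2) *in dimension $n$ has ratio at least $KN^\gamma/n^d$. Then, for any cubic form $c$ on $\mathbb R^N$, one can find with probability at least $2/3$ a unit vector $z$ with $c(z)\ge(1-2\epsilon)c_{\max}$. This takes $O(\log 2N)$ calls to the algorithm and $\mathrm{poly}(n)$ further operations.*

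**Corollary 3.1** *Under Hypothesis 2.1, for every $d\ge2$ and $\eta>0$, no randomized polynomial-time algorithm for* (1.1)–(1.2) *has ratio $\Omega((\log n)^{\gamma+\eta}/n^d)$.*

The corollary follows by taking $\log n$ to be a large multiple of $N^{\gamma/(\gamma+\eta)}$. Similarly, take $n=2^{\lceil\delta N\rceil}$. Then any polynomial-time ratio that exceeds $(\log n)^\gamma/n^d$ by a factor tending to infinity gives a cubic approximation scheme with running time $2^{O(\delta N)}$, for every $\delta>0$.

The proof requires a form $p$ whose negative points encode near-maximizers of $c$, and whose Gaussian mean is as small as possible. The obvious way to confine $z$ to the sphere is the penalty $(\|z\|^2-1)^2$, but its mean is of order $N^2$. We use a weaker penalty, of mean $O(N)$, which grows only quadratically in $\|z\|$. A second penalty is large wherever $c$ is large. Balancing their costs produces the exponent $\gamma$.

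Write $c(z)=C[z^3]$ with $C$ symmetric. Let $M=\lceil N^{\gamma-1}\rceil+\lceil16/\epsilon\rceil$ and

$$R(z)=\begin{cases}\|C[z,z]\|^2/M,&d=2,\\ c(z)^2/M^3,&d\ge3.\end{cases}$$

For $z,z'\in\mathbb R^N$, define

$$\boxed{q(z,z')=\frac{162M}{\epsilon^2}\Big[(\|z\|^2-\|z'\|^2-1)^2+\|z'\|^2\Big]+R(z)-c(z)+1+\frac\epsilon2.}\tag{3.1}$$

Let $p(x_0,z,z')=x_0^{2d}q(z/x_0,z'/x_0)$. This is a form of degree $2d$.

**Lemma 3.1** *Suppose that $1+\epsilon\le c_{\max}\le2$. Then:*

*(a) the minimum of $p$ on the unit sphere is at most $-\epsilon/2^{d+2}$;*

*(b) if $p(x_0,z,z')<0$, then $x_0\ne0$ and $c(z/x_0)>\|z/x_0\|^3$;*

*(c) the standard Gaussian mean of $p$ is $O(N^\gamma)$.*

**Proof.** (a) Let $u$ be a unit maximizer of $c$. Then $C[u,u]=c_{\max}u$, so $R(u)\le4/M\le\epsilon/4$. Hence $p(1,u,0)\le-\epsilon/4$, and this point has squared norm 2.

(b) If $x_0=0$, only nonnegative terms of $p$ remain. We may therefore assume $x_0=1$. Put $r=\|z\|$. We claim that

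$$c(z)-R(z)\le2Mr^2.\tag{3.2}$$

For $d=2$, this follows from $c(z)\le r\|C[z,z]\|\le R(z)+Mr^2/4$. For $d\ge3$, the left side is nonpositive unless $0<c(z)<M^3$. In that range,

$$c(z)=c(z)^{1/3}c(z)^{2/3}\le M(2r^3)^{2/3}\le2Mr^2.$$

Now let $r\ge1+\epsilon/8$. The minimum over $z'$ of the bracket in (3.1) is $(r^2-1)^2$ if $r^2\le3/2$, and $r^2-5/4$ otherwise. In both cases it is at least $(r-1)^2\ge\epsilon^2r^2/81$. Together with (3.2), this gives $q>0$.

Thus $q<0$ forces $r<1+\epsilon/8$, and then $c(z)>1+\epsilon/2>r^3$.

(c) For standard Gaussian $z,z'$ we have $\mathbb E(\|z\|^2-\|z'\|^2)^2=4N$. So the first term of $p$ has mean $O(MN)=O(N^\gamma)$.

By (F2), every vector obtained by fixing two indices of $C$ has norm at most 2. Hence $\|C\|\le2N$ and $\|C[I]\|\le2N$. It follows that

$$\mathbb E\|C[z,z]\|^2=2\|C\|^2+\|C[I]\|^2=O(N^2),\qquad \mathbb E\,c(z)^2=6\|C\|^2+9\|C[I]\|^2=O(N^2).$$

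The term coming from $R$ therefore has mean $O(N^2/M)=O(N^{3/2})$ if $d=2$, and $O(N^2/M^3)=O(N^{5/4})$ if $d\ge3$. The remaining terms contribute $O(1)$. **Q.E.D.**

**Proof of Theorem 3.1:** Assume $c\ne0$. By (F2), the largest absolute entry of $C$ determines $c_{\max}$ to within a factor $N^{3/2}$. Among $O(\log 2N)$ rescalings of $c$, one therefore satisfies $1+\epsilon\le c_{\max}\le(1+\epsilon)^2\le2$. We try all of them and keep the best vector found.

Regard $p$ as a form on $\mathbb R^n$ by adding unused variables, and put

$$f(x)=\rho\|x\|^{2d}-p(x),\qquad \rho=\frac{\mathbb E\,p(\xi)}{n(n+2)\cdots(n+2d-2)}.$$

Then $\mathbb Ef(\xi)=0$. Also $\rho>0$, because $x_0^{2d-3}c(z)$ has mean zero and the other terms of $p$ are nonnegative. Evaluating at an unused coordinate shows that $f\ne0$.

For the correct rescaling, Lemma 3.1 gives $f_{\max}\ge\epsilon/2^{d+2}$ and $\rho=O(N^\gamma/n^d)$. If $K$ is large enough, the algorithm returns a feasible $\hat x$ with $f(\hat x)>\rho$, and so $p(\hat x)<0$. Part (b) now yields a unit vector $z$ with $c(z)>1\ge(1-2\epsilon)c_{\max}$. **Q.E.D.**

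## 4 A Matching Approximation Ratio

For $k\ge3$, let

$$\varphi(k)=\begin{cases}k^{3/2}/\sqrt{\ln k},&d=2,\\ k^{5/4},&d\ge3.\end{cases}$$

**Theorem 4.1** *For every $d\ge2$ and every integer $3\le k\le n$, problem* (1.1)–(1.2) *has a randomized algorithm with ratio $\Omega(\varphi(k)/n^d)$ and running time $k^{O(k)}\mathrm{poly}(n)$.*

Taking $k$ of order $\log n/\log\log n$ gives the polynomial-time bound stated in the introduction.

The algorithm produces a list of distributions and samples from each of them. Define the **value** of a random vector $x$ to be $\mathbb Ef(x)/(\mathbb E\|x\|^{4d})^{1/2}$.

**Lemma 4.1** *If $f_{\max}\le2$ and $x$ has value at least $\alpha>0$, then*

$$\mathrm{Prob}\left\{f(x)>\tfrac\alpha2\|x\|^{2d}\right\}\ge\alpha^2/16.$$

**Proof.** Let $Q=(\mathbb E\|x\|^{4d})^{1/2}$ and $Z=f(x)-\frac\alpha2\|x\|^{2d}$. Since $Z\le2\|x\|^{2d}$, the Cauchy–Schwarz inequality gives $\alpha Q/2\le\mathbb EZ\le2Q\,\mathrm{Prob}\{Z>0\}^{1/2}$. **Q.E.D.**

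The distributions come from two propositions, whose proofs are deferred to Section 5. The first applies when the third derivative of $f$ at a known point is large and spread over many directions. For a symmetric tensor $C$ of order three, put $\sigma(C)=\max_{\|y\|=1}\|C[y]\|$. This is a matrix singular value, so it is easy to compute.

**Proposition 4.1** *There is a constant $K_1=K_1(d)$ with the following property. Assume* (1.2)*, $3\le k\le n$ and $\omega\le\mu$, and put $F_*=K_1\mu k/\varphi(k)$. Let $\|v\|\le1$ with $f(v)\ge-4d\mu/\sqrt k$. Let $E$ be a subspace of dimension at most $k^3$, and let $C=T[v^{2d-3}]|_E$. If*

$$\|C\|>F_*\qquad\text{and}\qquad\sigma(C)\le\frac{\|C\|^2}{F_*\sqrt k},\tag{4.1}$$

*then a random vector of value $\Omega(\mu/n^d)$ can be sampled in polynomial time.*

The second applies when the third derivative is small.

**Proposition 4.2** *There is a constant $\delta=\delta(d)>0$ with the following property. Let $k\ge3$, and let $f(x)=T[x^{2d}]$ be any form on a space of dimension at most $k^3$. Let $E$ be a subspace and let $\|w\|\le1$. Suppose that*

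$$\|T\|\le\delta k^{3/2},\qquad\big\|T[(w+m)^{2d-3}]|_E\big\|\le\delta k\quad\text{for all }m\in E,\ \|m\|\le4.$$

*Then in time $k^{O(k)}$ one can find, with probability at least $0.9$, a vector $m$ and a matrix $\Sigma$ such that $\|m\|\le4$, $0\preceq\Sigma\preceq3I/k$ and*

$$\mathbb E_{x\sim N(w+m,\Sigma)}f(x)\ge\max_{y\in E,\ \|y\|\le1}f(w+y)-\frac12.$$

**Proof of Theorem 4.1:** Consider first the random vector $x=\xi\,\mathbf 1\{f(\xi)>0\}$. By (1.2) and (F1),

$$\mathbb Ef(x)\ge\tfrac12\mathbb E|f(\xi)-\mathbb Ef(\xi)|=\Omega(\omega).$$

Its value is therefore $\Omega(\omega/n^d)$. With (2.4), this also shows

$$\Omega(\omega/n^d)\le f_{\max}\le\|T\|\le\omega.\tag{4.2}$$

By trying $O(\log n)$ rescalings, we may assume $1\le f_{\max}\le2$.

Let $\mu=\kappa\varphi(k)$, where $\kappa=\kappa(d)>0$ is a small constant. Then $\mu\le\kappa k^{3/2}$ and $F_*=K_1\kappa k$. It suffices to list $k^{O(k)}$ distributions, one of which has value $\Omega(\max\{1,\mu\}/n^d)$. By Lemma 4.1, we can then draw $O(n^{2d})$ samples from each, normalize the nonzero ones and return the best.

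If $\omega\ge\mu$, the vector $x$ above suffices. Assume from now on that $\omega<\mu$. In particular $\mu>1$ and $\|T\|\le\mu$. Let $u$ be a unit maximizer of $f$, and write $u_S$ for its projection onto a subspace $S$.

*Step 1: leading subspaces.* The quadratic form $y\mapsto\|T[y]\|^2$ has trace at most $\mu^2$. Let $S_0$ be spanned by its leading $k$ eigenvectors, and $V$ by its leading $\min\{n,k^3\}$ eigenvectors. Then

$$\|T[y]\|\le\frac{\mu}{\sqrt k}\|y\|\quad(y\perp S_0),\qquad\|T[y]\|\le\kappa\|y\|\quad(y\perp V).\tag{4.3}$$

By enumerating a net of size $k^{O(k)}$, we may assume that we know $v\in S_0$ with $\|v\|\le1$ and $\|v-u_{S_0}\|\le k^{-2}$. By (2.1) and (4.3), $f(v)\ge f(u)-4d\mu/\sqrt k$.

*Step 2: removing directions.* Start with $E=V\cap S_0^\perp$, and let $C=T[v^{2d-3}]|_E$ and $F=\|C\|$. If (4.1) holds, Proposition 4.1 supplies the required distribution. If $F\le F_*$, go to Step 3.

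Otherwise, remove from $E$ a direction attaining $\sigma(C)$, and repeat. The new norm $F'$ satisfies

$$F'^2\le F^2-\sigma(C)^2\le F^2\left(1-\frac{F^2}{kF_*^2}\right),\qquad\text{so}\qquad\frac1{F'^2}\ge\frac1{F^2}+\frac1{kF_*^2}.$$

Hence at most $k$ directions are removed.

*Step 3: the remaining subspace.* The space $S=V\cap E^\perp$ contains $S_0$ and has dimension at most $2k$. Enumerating a second net, we obtain $w\in S$ with $\|w\|\le1$ and $\|w-u_S\|\le k^{-2}$.

Let $m\in E$ with $\|m\|\le4$. The vector $w+m-v$ is within $2k^{-2}$ of $u_S-u_{S_0}+m$, which is orthogonal to $S_0$. Therefore (2.1) and (4.3) give

$$\big\|T[(w+m)^{2d-3}]|_E\big\|\le F_*+O(\mu/\sqrt k)=O(\kappa k).$$

They also give $f(w+u_E)\ge f(u)-O(\kappa)$, because $u-w-u_E=u_{V^\perp}+(u_S-w)$.

For small $\kappa$, Proposition 4.2 applies to the restriction of $f$ to $V$. It returns a Gaussian vector $x$ with $\mathbb Ef(x)\ge1/4$ and $\mathbb E\|x\|^2\le25+3n/k=O(n/k)$. By (F1), its value is $\Omega((k/n)^d)$, which is $\Omega(\mu/n^d)$. **Q.E.D.**

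## 5 Construction of the Distributions

### 5.1 Sampling with a prescribed third moment

To prove Proposition 4.1, we perturb $v$ by a random vector whose third moment is aligned with $C$ and whose other moments are nearly Gaussian. For a random vector $\zeta$, define symmetric tensors $h_j$ by the formal series

$$\sum_jh_j[t^j]/j!=e^{-\|t\|^2/2}\,\mathbb E\,e^{t^{\mathrm T}\zeta}.$$

These are the expected Wick tensors of $\zeta$ with respect to $I$.

**Lemma 5.1** *Let $C\ne0$ be a symmetric tensor of order three, supported on a subspace $E\subseteq\mathbb R^n$ of dimension at most $k^3$, where $k\ge3$. Put $F=\|C\|$ and $\sigma=\sigma(C)$. In each case below, one can sample in polynomial time a vector $\zeta$ with $\mathbb E\|\zeta\|^{4d}=O(n^{2d})$ and the stated properties.*

*(a) If $1/F\le\theta\le1/\sigma$, then $h_1=h_2=0$, $h_3=\frac2{\sqrt3}\theta C$, and $\|h_j\|=O((\theta F)^{\lfloor j/3\rfloor})$ for $j\le2d$.*

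*(b) If $\theta=1/(8\sigma\sqrt{\ln k})$, then $h_1$, $h_2$, $h_3-\frac2{\sqrt3}\theta C$ and $h_4$ all have norm $O(1)$.*

**Proof.** Let $C_i$ be the matrix slices of $C$, and put $\Gamma=\sum_iC_i^2$. Then $t^{\mathrm T}\Gamma t=\|C[t]\|^2$, so $\|\Gamma\|_{\rm op}=\sigma^2$. For every matrix $X$,

$$\sum_i\|C_iX\|^2\le\sigma^2\|X\|^2,\qquad\sum_i\langle C_i,X\rangle^2\le\sigma^2\|X\|^2.\tag{5.1}$$

(a) Take independent standard Gaussian vectors $\xi,\eta,\xi'$, and set

$$\zeta=\frac1{\sqrt3}\left(\xi+\eta+\theta C[\xi,\eta]+(I-\theta^2\Gamma)^{1/2}\xi'\right).$$

Put $B=\theta C[t]$. Integrating in the variables $(\xi\pm\eta)/\sqrt2$ gives, for small $t$,

$$\begin{aligned}\ln\mathbb E\,e^{\sqrt3\,t^{\mathrm T}\zeta}&=t^{\mathrm T}(I-B)^{-1}t-\tfrac12\ln\det(I-B^2)+\tfrac12\left(\|t\|^2-\operatorname{tr}B^2\right)\\&=\tfrac32\|t\|^2+\sum_{j\ge3}t^{\mathrm T}B^{j-2}t+\sum_{j\ge4,\ j\text{ even}}\frac{\operatorname{tr}B^j}{j}.\end{aligned}$$

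This identifies $h_1$, $h_2$ and $h_3$.

The forms $t^{\mathrm T}B^{j-2}t$ and $\operatorname{tr}B^j$ have coefficient tensors with entries

$$\theta^{j-2}(C_{i_1}\cdots C_{i_{j-2}})_{ab}\qquad\text{and}\qquad\theta^j\langle C_{i_1},C_{i_2}\cdots C_{i_j}\rangle,$$

respectively. By repeated use of (5.1), both have norm at most $\theta F$. Symmetrization does not increase the norm. After exponentiation, $h_j$ is a fixed linear combination of products of at most $\lfloor j/3\rfloor$ such tensors, which proves the bound on $h_j$. Finally, $\mathbb E\|\zeta\|^2=n$, and (F1) bounds $\mathbb E\|\zeta\|^{4d}$.

(b) Here we also cancel the fourth cumulant. Let $\xi,\eta,\xi',\xi''$ be independent standard Gaussian vectors in $E$, and put $A(\xi)=(\theta C[\xi])^2$. Let $\mathcal G$ be the event that $A(\xi)$, $A(\eta)$ and $A(\xi')$ all have operator norm at most $1/2$. By (F3), its complement has probability at most $6k^3e^{-16\ln k}=6k^{-13}$. On $\mathcal G$, put

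$$z=\frac1{\sqrt3}\left(\xi+\eta+\theta C[\xi,\eta]+\big(I-A(\xi)-A(\eta)+A(\xi')\big)^{1/2}\xi''\right),$$

and put $z=0$ otherwise. Obtain $\zeta$ by adding to $z$ an independent standard Gaussian vector in $E^\perp$. The tensors $h_j$ are then supported on $E$. The moment bound holds because $\|z\|=O(\|\xi\|+\|\eta\|+\|\xi''\|)$.

Fix a unit vector $t\in E$, and let $B=\theta C[t]$, so that $\|B\|\le1$. Write

$$Y=\xi^{\mathrm T}B\eta,\qquad a=\|B\xi\|^2,\qquad b=\|B\eta\|^2,\qquad a'=\|B\xi'\|^2.$$

On $\mathcal G$, the conditional law of $\sqrt3\,t^{\mathrm T}z$ given $\xi,\eta,\xi'$ is $N(L,Z)$, where

$$L=t^{\mathrm T}\xi+t^{\mathrm T}\eta+Y,\qquad Z=1-a-b+a'.$$

Its first four conditional moments are

$$L,\qquad L^2+Z,\qquad L^3+3LZ,\qquad L^4+6L^2Z+3Z^2.\tag{5.2}$$

We first average these polynomials over the whole probability space. Let $\bar a=\mathbb Ea$, $\vartheta=\operatorname{Var}a$ and $\chi=\mathbb E[(t^{\mathrm T}\xi)^2a+(t^{\mathrm T}\eta)^2b]$. The variable $Y$ has law $N(0,a)$ given $\xi$, and $N(0,b)$ given $\eta$. Discarding terms that are odd in $\xi$ or in $\eta$, we find

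$$\begin{gathered}\mathbb EL=\mathbb ELZ=0,\qquad\mathbb EL^2=2+\bar a,\qquad\mathbb EZ=1-\bar a,\qquad\mathbb EL^3=6\theta C[t^3],\\ \mathbb EL^4=12+6\chi+3(\bar a^2+\vartheta),\\ \mathbb EL^2Z=2-\chi+\bar a-\bar a^2-2\vartheta,\qquad\mathbb EZ^2=(1-\bar a)^2+3\vartheta.\end{gathered}$$

The means of the polynomials (5.2) are therefore $0$, $3$, $6\theta C[t^3]$ and $27$.

By (F1), each of these polynomials has $L^2$ norm $O(1)$. Restricting to $\mathcal G$ thus changes its mean by $O(k^{-6})$. Hence the forms of $h_1$, $h_2$, $h_3-\frac2{\sqrt3}\theta C$ and $h_4$ are $O(k^{-6})$ on the unit sphere of $E$. By polarization, so are their entries in an orthonormal basis of $E$. Each tensor has at most $k^{12}$ such entries, so its norm is $O(1)$. **Q.E.D.**

**Proof of Proposition 4.1:** Put $F=\|C\|$ and $\sigma=\sigma(C)$. We use $x=v+s\zeta$, where $k^{-1/4}\le s\le1$. Applying (2.3) with $\bar x=v$ and $\Sigma=s^2I$ gives

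$$\mathbb Ef(x)=\sum_js^jG_j[h_j].$$

Each $G_j$ is a fixed positive combination of the tensors $s^{2i}T[v^{2d-j-2i}][I^{\otimes i}]$. The term with $i=d$ occurs only in $G_0$, and it is nonnegative by (1.2). The others are controlled by (2.4). Using the assumption on $f(v)$, we obtain

$$G_0\ge-O(\mu s^2),\qquad\|G_j\|=O(\mu)\ \ (j\ge1),\qquad\Big\|G_3-\tbinom{2d}3T[v^{2d-3}]\Big\|=O(\mu s^2).$$

Note also that $T[v^{2d-3}][C]=F^2$.

Suppose $d=2$. Take $s=1$, and take $\zeta$ from Lemma 5.1(b). Here $G_3=4T[v]$ exactly, so $\mathbb Ef(x)\ge\theta F^2-O(\mu)$. By (4.1),

$$\theta F^2\ge\frac{F_*\sqrt k}{8\sqrt{\ln k}}=\frac{K_1\mu}8.$$

For large $K_1$ we get $\mathbb Ef(x)\ge\mu$, and the value of $x$ is $\Omega(\mu/n^2)$.

Suppose $d\ge3$. Put

$$r=\min\{F^2/\sigma^2,k\}\ge1,\qquad\theta=\sqrt r/F,\qquad s=r^{-1/4},$$

and take $\zeta$ from Lemma 5.1(a). Then $\theta F=s^{-2}$. For $j\ge4$ we have $j-2\lfloor j/3\rfloor\ge2$, and so $s^j\|h_j\|=O(s^2)$. The error in $G_3$ contributes $O(\mu s^3)$. Therefore

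$$\mathbb Ef(x)\ge s^3\theta F^2-O(\mu s^2)=sF-O(\mu s^2).$$

By (4.1), $r\ge k(F_*/F)^2\ge k(F_*/F)^4$. This says that $F\ge sk^{1/4}F_*=K_1\mu s$. For large $K_1$ we get $\mathbb Ef(x)\ge\mu s^2$.

Since $s^2n\ge1$, we also have $(\mathbb E\|x\|^{4d})^{1/2}=O((s^2n)^d)=O(s^2n^d)$. The value of $x$ is thus $\Omega(\mu/n^d)$. **Q.E.D.**

### 5.2 Approximation of the Gaussian relaxation

It remains to prove Proposition 4.2. Let $y$ be the unknown maximizer in its statement. We maintain a vector $m\in E$ and a matrix $\Sigma\succeq0$ supported on $E$, both initially zero. Most steps move in an ascent direction of the Gaussian expectation of $f$. The other steps need information about $y$, but there are only $O(k)$ of them, so they can be guessed.

Put $e=y-m$ and $\Delta=ee^{\mathrm T}-\Sigma$. The analysis uses the potential

$$\Phi=e^{\mathrm T}Je+k\|\Sigma\|^2,\qquad J=7I-2k\Sigma.$$

We shall preserve the conditions

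$$\Sigma\preceq3I/k,\qquad\Phi\le7.\tag{5.3}$$

They imply $J\succeq I$, $\Phi\ge0$, $\|e\|\le3$, $\|m\|\le4$ and $\|\Sigma\|\le3/\sqrt k$.

A **test** is a pair $(b,A)$, consisting of a vector and a symmetric matrix supported on $E$, with $\|b\|^2+\|A\|^2/k=1$. Its **margin** is $\nu=b^{\mathrm T}e+\langle A,\Delta\rangle$. It is **pure** if $b=0$ or $A=0$. A step of length $\tau\in(0,1]$ along a test replaces the state by

$$m'=m+\tau J^{-1}b,\qquad\Sigma'=(\Sigma+\tau A/k)_+,$$

where the subscript denotes projection onto the semidefinite cone.

**Lemma 5.2** *Under* (5.3)*, a step gives $\Phi'\le\Phi-2\tau\nu+15\sqrt k\,\tau^2$. If the test is pure, it gives $\Phi'\le\Phi-2\tau\nu+\tau^2$.*

**Proof.** For fixed $e$, the potential equals $k\|\Sigma-ee^{\mathrm T}\|^2$ plus a constant. Since $ee^{\mathrm T}\succeq0$, the projection cannot increase it. Put $h=\tau J^{-1}b$. Before the projection, the change in $\Phi$ is exactly

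$$-2\tau\nu+\tau^2\left(b^{\mathrm T}J^{-1}b+\|A\|^2/k\right)+4\tau e^{\mathrm T}Ah-2\tau h^{\mathrm T}Ah.$$

The second term is at most $\tau^2$. The last two vanish for a pure test. In general their sum is at most $14\sqrt k\,\tau^2$, because $\|h\|\le\tau$, $\|e\|\le3$ and $\|A\|\le\sqrt k$. **Q.E.D.**

Call a symmetric tensor $B$ **balanced** at the current state if

$$\|B[e]\|\le\|B\|/\sqrt k,\qquad\|B[\Delta]\|\le\|B\|/k,$$

where the second condition is omitted if $B$ is a vector.

Associate pure tests with $B$ as follows. Fix all but one or two of its indices, project the resulting vector or matrix onto $E$, normalize it if it is nonzero, and allow both signs. Summing squares shows that, if $B$ is not balanced, one of these tests has margin at least $k^{-1/2}$.

Balance alone does not give a sufficient bound on the terms of order at least four in (2.3). For these we use three noisy copies of $y$. Call $z_1,z_2,z_3\in E$ **good** if the errors $\eta_i=z_i-y$ satisfy

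$$\|T[\eta_i]\|\le4\delta k,\qquad\|T[\eta_i,\eta_j]\|\le4\delta\sqrt k\ \ (i<j),\qquad\|T[\eta_1,\eta_2,\eta_3]\|\le4\delta.\tag{5.4}$$

Let $G_j$ be as in (2.3), with $\bar x=w+m$. Put $a_i=z_i-m$ and

$$B_{ij}=T[a_i,a_j]+T[\Sigma],\qquad D=T[a_1,a_2,a_3]+\sum_iT[a_i][\Sigma].$$

All of these tensors can be computed without knowing $y$.

**Lemma 5.3** *Assume the hypotheses of Proposition 4.2, together with* (5.3) *and* (5.4)*. Suppose that the tensors*

$$T,\qquad G_3|_E,\qquad T[a_i]\ \ (1\le i\le3),\qquad B_{ij}\ \ (i<j),\qquad D\tag{5.5}$$

*are balanced. Then $\big|f(w+y)-G_0-G_1[e]-G_2[\Delta]\big|=O(\delta)$.*

**Proof.** We bound the terms with $j\ge3$ in (2.3). For $x\sim N(w+m,\Sigma)$ and $i\le2d$, the Gaussian moment formula gives

$$\|\mathbb Ex^{\otimes i}-(w+m)^{\otimes i}\|=O(\|\Sigma\|)=O(k^{-1/2}).$$

Hence $G=G_3|_E$ has norm $O(\delta k)$. By (2.2) and balance,

$$|G_3[W_3]|=\big|G[\Delta][e]-2G[e][\Sigma]\big|=O(\delta).$$

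Put $U_j=T[W_j]$. The moment tensors of $x$ have norm $O(1)$, so $|G_j[W_j]|=O(\|U_j\|)$. It remains to show that $\|U_j\|=O(\delta)$ for $j\ge4$.

Balance of $T$ and (2.2) give

$$\|U_1\|\le\delta k,\qquad\|U_2\|\le\delta\sqrt k,\qquad\|U_3\|\le9\delta\sqrt k.$$

Since $\eta_i=a_i-e$, multilinearity yields the identities

$$\begin{aligned}T[\eta_i]&=T[a_i]-U_1,\\ T[\eta_i,\eta_j]&=B_{ij}-T[a_i][e]-T[a_j][e]+U_2,\\ T[\eta_1,\eta_2,\eta_3]&=D-\sum_{i<j}B_{ij}[e]+\sum_iT[a_i][\Delta]-U_3.\end{aligned}$$

Applying (5.4) and balance to these in turn, we obtain

$$\|T[a_i]\|\le5\delta k,\qquad\|B_{ij}\|\le15\delta\sqrt k,\qquad\|U_3-D\|\le64\delta.$$

Thus $\|D\|\le73\delta\sqrt k$, and balance of $D$ gives $\|D[e]\|\le73\delta$. It follows that

$$U_4=D[e]+(U_3-D)[e]-3U_2[\Sigma]$$

has norm $O(\delta)$. Finally, (2.2) gives $\|U_{j+1}\|\le3\|U_j\|+3j\|U_{j-1}\|/\sqrt k$. Induction completes the proof. **Q.E.D.**

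**Proof of Proposition 4.2:** Draw $z_1,z_2,z_3$ independently from $N(0,I/k)$ in $E$. Suppose for a moment that they were drawn from $N(y,I/k)$. By Markov's inequality, each of the seven conditions (5.4) would then fail with probability at most $1/16$.

The likelihood ratio of the shifted law to the centered law has second moment $e^{3k\|y\|^2}\le e^{3k}$. By the Cauchy–Schwarz inequality, the centered samples are good with probability at least $e^{-3k}/4$. Among $O(e^{3k})$ independent triples, one is therefore good with probability at least $0.9$.

Fix a good triple, and consider the following ideal run. It stops when $G_0\ge f(w+y)-1/2$. Until then, it uses the first applicable rule below.

1. Suppose $\lambda_{\max}(\Sigma)>2/k$, and let $t$ be a corresponding unit eigenvector. If $|t^{\mathrm T}e|\ge k^{-1/2}$, one of the tests $(\pm t,0)$ has margin at least $k^{-1/2}$. Otherwise the test $(0,-\sqrt k\,tt^{\mathrm T})$ does. Step along that test with $\tau=k^{-1/2}$.

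2. Suppose a tensor in (5.5) is not balanced. Step with $\tau=k^{-1/2}$ along an associated test of margin at least $k^{-1/2}$.

3. Otherwise, step with $\tau=k^{-2}/60$ along the normalization of $(G_1|_E,G_2|_E)$.

By Lemma 5.2, rules 1 and 2 decrease $\Phi$ by at least $1/k$.

Under rule 3, Lemma 5.3 gives $G_1[e]+G_2[\Delta]\ge1/2-O(\delta)$, while $\|G_1\|$ and $\|G_2\|$ are $O(\delta k^{3/2})$. For small $\delta$, the margin is at least $k^{-3/2}/4$. By Lemma 5.2, $\Phi$ decreases by at least $k^{-7/2}/240$.

Rule 1 does not increase $\lambda_{\max}(\Sigma)$. The other rules increase it by at most $1/k$, and they are used only when it is at most $2/k$. Thus (5.3) is preserved. Since $0\le\Phi\le7$, the ideal run stops after $O(k^4)$ steps, of which at most $7k$ use rules 1 or 2.

A step under rule 3 is computed from the current state alone. A step under rule 1 or 2 uses one of $k^{O(1)}$ tests, all computable from the state and the triple. The ideal run is therefore specified by the positions of at most $7k$ steps and the index of the test used at each. There are $k^{O(k)}$ such specifications.

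The algorithm tries every specification for every sampled triple. It abandons a run if a step is undefined, or if $\|m\|\le4$ or $\Sigma\preceq3I/k$ fails. Among the states visited that satisfy these two bounds, it returns one with the largest $G_0$. **Q.E.D.**

## 6 Extensions and Discussions

The exponent $\gamma$ also governs improvements by a power of $n$.

**Theorem 6.1** *Fix $d\ge2$ and $0<a<d$, and put $b_*=\min\{a/\gamma,1\}$. Problem* (1.1)–(1.2) *has a randomized algorithm with ratio $\Omega(n^{a-d})$ and running time $\exp(n^{b_*+o(1)})$. Under Hypothesis 2.1, it has no such algorithm with running time $\exp(O(n^b))$ for any $b<b_*$.*

**Proof.** If $a<\gamma$, apply Theorem 4.1 with $k=\lceil n^{a/\gamma}\ln n\rceil$, which is at most $n$ for large $n$. If $a\ge\gamma$, search a net of the ball whose mesh is a small multiple of $n^{-d}$. By (2.1) and (4.2), this gives the ratio $1/2$ in time $n^{O(n)}$.

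For the lower bound, the assumptions of Theorem 3.1 hold when $n$ is a large multiple of $N^{1/b_*}$. The resulting cubic approximation scheme runs in time $\exp(O(N^{b/b_*}))\,\mathrm{poly}(N)$, contradicting Hypothesis 2.1. **Q.E.D.**

For quartic forms, under the hypothesis, the ratio $1/n$ thus takes time $\exp(n^{2/3\pm o(1)})$. The ratio $1/\sqrt n$ already takes essentially exponential time. By contrast, a relative approximation ratio of $\Omega(1/n)$ is available in polynomial time [9].

The same conclusions apply to the nonconvex semidefinite relaxations (5.2) and (6.2) of [15], when there is one positive definite constraint and (1.2) holds in the coordinates that make it a ball. A feasible point $x$ gives the feasible matrix $xx^{\mathrm T}$. Conversely, if $X\succeq0$ and $\operatorname{tr}X\le1$, then $x\sim N(0,X)$ has $\mathbb E\|x\|^{4d}=O(1)$. Lemma 4.1 therefore rounds $X$ with a constant-factor loss.

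Two gaps remain. The polynomial-time ratio of Theorem 4.1 falls short of $(\log n)^\gamma/n^d$ by a factor $(\log\log n)^2$ in degree four, and by $(\log\log n)^{5/4}$ in higher degrees. Also, the hardness rests on Hypothesis 2.1, and we do not know whether the Exponential Time Hypothesis alone forces the exponents $3/2$ and $5/4$.
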